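# Lower Complexity Bounds for Set Optimization Problems Given by Finitely Many Strongly Convex Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how fast a descent method can solve a set optimization problem under the lower set less relation when the objective consists of finitely many strongly convex vector-valued functions. Steepest descent finds an $\varepsilon$-critical point that is no worse than the initial point with $O(\varepsilon^{-2})$ evaluations. We prove that, for every $\tau>0$, every algorithm needs $\varepsilon^{-2+\tau}$ evaluations, even if it is randomized and uses derivatives of all orders. The hard problems have two criteria and Hessians arbitrarily close to the identity. Their dimension and number of functions are polylogarithmic in $1/\varepsilon$, and every point of their level set is regular. Thus strong convexity, which gives a linear rate in vector optimization, does not improve the complexity exponent in set optimization. We also prove that the task is PLS-complete for the robust facility location problem with two sites, whose functions are explicit squared distances. A planar example shows that the existing quasi-Newton method can need $\Omega(\varepsilon^{-2})$ iterations with three functions and exact Hessians.

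## 1. Introduction

In set optimization one seeks to
$$\text{minimize } F(x),\qquad x\in\mathbb R^n,$$
where the values of $F$ are subsets of $\mathbb R^m$, compared through the set relations of Kuroiwa, Tanaka and Ha [14]. The case $F(x)=\{f^1(x),\dots,f^p(x)\}$ describes optimistic decisions in a vector problem with $p$ scenarios. The convergence rates relevant to it fall into three groups.

The first group concerns strongly convex scalar and vector problems. Here steepest descent converges linearly [7], and Sampaio [18] has given lower bounds of linear type. The BFGS method converges superlinearly for several objectives [15], and it has explicit global rates for one [10].

The second group concerns nonconvex scalar problems. With a Lipschitz gradient, $\Omega(\varepsilon^{-2})$ evaluations are needed to bring the gradient norm below $\varepsilon$ [6]. Finding an unconstrained approximate stationary point is PLS-complete [20]. The functions in these constructions are nonconvex.

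The third group concerns set optimization. Bouza, Quintana and Tammer [4] introduced a steepest descent method that selects a vector problem at each iterate. Ghosh et al. [8] gave a Newton method for strongly convex functions. Ghosh, Anshika, Yao and Zhao [9] gave a quasi-Newton method and stated a superlinear rate at regular limit points. Conjugate gradient [17] and proximal gradient [16] methods followed. Raushan et al. [16] obtain the global rate $O(1/\sqrt k)$, which corresponds to $O(\varepsilon^{-2})$ iterations. We know of no lower bound that separates strongly convex set optimization from vector optimization.

The purpose of [9] is to obtain a method that is faster than steepest descent. Its authors stress that the selected vector problem changes during the iteration. We measure the cost of these changes. Every descent method returns a point $x$ with $F(x)\preceq^l F(x_0)$, so we ask how hard it is to find a critical point with this property. There are two main answers.

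1. For strongly convex functions, no algorithm improves on the exponent $2$ of steepest descent (Theorem 5.2). In particular, no method has a global linear rate with constants polynomial in $n$, $p$ and the condition number.
2. For the facility location model of [4] and of the last test example of [9], taken with two sites in arbitrary dimension, the task is PLS-complete (Theorem 6.2).

The proofs borrow several ideas. Hidden paths are the standard source of query lower bounds for local search [2, 1] and for stationary points [22, 5, 20]. Two copies of a circuit with a switch between them come from Krentel [13] and Schäffer and Yannakakis [19]. Chains of gadgets at geometric scales occur in Vattani's lower bound for $k$-means [21], and our chain uses redundant digits in the spirit of [3]. The difficulty here is that all the curvatures are essentially equal. Each variable can then respond only to forces within a polynomial range, whereas a hard local search problem has an exponential range of values. We overcome this by distributing the digits of the value over a chain of registers.

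The article is organized as follows. Section 2 fixes the notation. Section 3 gives the upper bound and the planar example. Section 4 develops three tools for constructing set-valued mappings. Section 5 proves the oracle lower bound, Section 6 treats the location problem, and Section 7 concludes.

## 2. Preliminaries and Definitions

The following notation is used.

- $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the Euclidean or spectral norm.
- The ordering cone is $K=\mathbb R^m_+$, and $y\preceq z$ means $z-y\in K$.
- $\operatorname{Min}(A,K)$ and $\operatorname{WMin}(A,K)$ are the sets of minimal and weakly minimal elements of $A$.
- $A\preceq^l B$ means $B\subseteq A+K$, and $A\prec^l B$ means $B\subseteq A+\operatorname{int}K$.
- The components of $f^i:\mathbb R^n\to\mathbb R^m$ are $f^{i,s}$, $s\in[m]$.

We study
$$\preceq^l\text{-}\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\{f^1(x),\dots,f^p(x)\}.\tag{SOP}$$
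A point $\bar x$ is a *local weakly minimal solution* if no $x$ near $\bar x$ satisfies $F(x)\prec^lF(\bar x)$. Unless stated otherwise, the initial point is $0$, and the level set is
$$\mathcal L=\{x:F(x)\preceq^lF(0)\}.$$

**Definition 2.1** (Partition set and regular point [4]). Let $\operatorname{Min}(F(x),K)=\{r_1,\dots,r_{w(x)}\}$. The partition set is $P_x=\prod_j\{i:f^i(x)=r_j\}$. The point $x$ is *regular* if $\operatorname{Min}(F(x),K)=\operatorname{WMin}(F(x),K)$ and $w$ is constant near $x$.

**Definition 2.2** (Critical point). For $a\in P_x$, let
$$\theta_a(x)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f^{a_j,s}(x):j\in[w(x)],\ s\in[m]\}\big).$$
The point $x$ is *$\varepsilon$-critical* if $\theta_a(x)\le\varepsilon$ for some $a\in P_x$. It is *stationary* if $\theta_a(x)=0$ for all $a\in P_x$.

By Gordan's theorem, stationarity is the notion used in [9]. In [4] it is called strong stationarity, and $0$-critical points are called stationary. For convex components, $x$ is stationary if and only if it is a local weakly minimal solution [4, Theorem 3.5 of the arXiv version]. Our main lower bounds concern the weaker notion, so they apply to both.

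> **Assumption 2.3.** Let $\kappa\in[0,1)$. We have $m=2$, and every component is of class $C^\infty$, with
> $$\|\nabla^2f^{i,s}(x)-I\|\le\kappa\quad\text{for all }x,\qquad \|\nabla f^{i,s}(0)\|\le1 .$$

An *oracle call* at $x$ returns the values and all derivatives of $f^1,\dots,f^p$ at $x$. An algorithm may call the oracle anywhere and may compute without limit between calls.

PLS [11] is the class of search problems reducible to finding a local optimum when an initial solution, the objective value, and a better neighbour (if one exists) can be computed in polynomial time. Local Max-Cut asks for a cut in a weighted graph that cannot be improved by moving one vertex. It is PLS-complete [19].

## 3. Steepest Descent and Quasi-Newton Steps for (SOP)

We first record the standard upper bound in our normalization; compare [16].

**Proposition 3.1.** *Let Assumption 2.3 hold and let $x_0=0$. At $x_k$ choose any $a^k\in P_{x_k}$, let $-u_k$ be the shortest vector of the convex hull in Definition 2.2, and put $x_{k+1}=x_k+u_k/(1+\kappa)$. Then all $x_k$ lie in $\mathcal L$, and*
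$$\sum_k\theta_{a^k}(x_k)^2\le\frac{1+\kappa}{1-\kappa}.$$
*Hence $O(\varepsilon^{-2})$ calls suffice to find an $\varepsilon$-critical point in $\mathcal L$.*

*Proof.* Each selected gradient has inner product at most $-\|u_k\|^2$ with $u_k$. Each selected component therefore decreases by at least $\|u_k\|^2/(2+2\kappa)$. It follows that $F(x_{k+1})\preceq^lF(x_k)$. The quantity $\min_if^{i,1}$ is attained at a minimal element, so it also decreases by at least this amount. By strong convexity, its total decrease is at most $1/(2-2\kappa)$. ∎

**Remark 1.** Three neighbouring problems are easy.

- For $p=1$ the rate is linear [7].
- For $m=1$, minimize each $f^i$ to accuracy $\varepsilon^2/4$ by gradient descent from $0$, and keep the best endpoint. This gives an $\varepsilon$-critical point in $\mathcal L$ with $O(p\log(1/\varepsilon))$ calls.
- If $x\in\mathcal L$ is not required, the same procedure works with the functions $(f^{i,1}+f^{i,2})/2$.

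Now suppose that every component has Hessian $I$, and call its minimizer its *centre*. Run Algorithm 1 of [9] with $e=(1,1)^\top$, initial matrices $I$, and Armijo parameter at most $1/2$. The componentwise BFGS matrices remain equal to $I$, and the unit step is accepted. Thus $x_{k+1}=x_k+u_k$ is the projection of $x_k$ onto the convex hull of the selected centres. The algorithm stops when $\|u_k\|<\varepsilon$.

**Proposition 3.2.** *For $0<\varepsilon\le1/8$ there is such an instance, with $n=m=2$, $p=3$, and all centres within distance $3$ of $x_0$, on which this algorithm takes at least $\varepsilon^{-2}/16$ steps. All iterates are regular and have a singleton partition set.*

*Proof.* Choose $\alpha\in(0,\pi/12]$ with $\sin2\alpha=4\varepsilon$, and put $t=\tan\alpha$. Choose $\rho\in(1/4,1/2)$ that is not a power of $\cos2\alpha$. For $x=(x',x'')$ let $q(x)=\frac12\|x-(-1,0)\|^2$ and
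$$f^0=(q,q),\qquad f^\pm(x)=\Big(\tfrac12\|x-(2,\pm2t)\|^2+3,\ \ q(x)\pm tx''-\rho t\sin\alpha\Big).$$
The centres $(2,\pm2t)$ and $(-1,\mp t)$ of $f^\pm$ lie on the line $\ell_\pm=\{x''=\pm tx'\}$. Start at $x_0=(\cos\alpha,-\sin\alpha)$.

Let $x\in\ell_-$ with $x'>0$ and $\rho<\|x\|\le1$. Then $f^0(x)$ strictly dominates $f^-(x)$ and is incomparable with $f^+(x)$. The centres of $f^0$ and $f^+$ span a triangle that lies on the other side of $\ell_+$ from $x$. Its edge on $\ell_+$ contains the projection of $x$ onto that line, so this projection is the next iterate. The situation on $\ell_+$ is symmetric.

Hence, as long as $\|x_k\|>\rho$,
$$\|x_{k+1}\|=\|x_k\|\cos2\alpha,\qquad\|u_k\|=4\varepsilon\|x_k\|>\varepsilon .$$
This lasts for at least $\ln2/(-\ln\cos2\alpha)\ge3\ln2/(32\varepsilon^2)>\varepsilon^{-2}/16$ steps. At the first iterate with $\|x_k\|<\rho$, the three values are pairwise incomparable and $x_k$ lies between two centres, so it is stationary. All the comparisons used are strict, which gives the last assertion. ∎

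This example concerns one method. The remaining sections concern all methods.

## 4. Critical Points of Set-Valued Mappings Built from Scalar Families

This section has three parts.

(i) We show that a level set of (SOP) can force the multipliers of a critical point to be nearly equal.

(ii) We obtain binary variables without adding curvature.

(iii) We distribute a local search problem over registers with small scores.

### 4.1. From Scalar Families to (SOP)

A *system* consists of finite nonempty families $\Psi_1,\dots,\Psi_C$, $C\ge2$, of smooth functions on $\mathbb R^N$. We assume that some $A\ge1$ satisfies $|\psi(0)|\le A^2$ and $\|\nabla\psi\|\le A$ for all members $\psi$. Let $0<\delta\le1$.

**Definition 4.1** (Stable point). A member $\psi\in\Psi_c$ is *$\delta$-active* at $\xi$ if $\psi(\xi)\le\min_{\psi'\in\Psi_c}\psi'(\xi)+\delta$. The point $\xi$ is *$\delta$-stable* if one can choose $\delta$-active members $\psi_c\in\Psi_c$ and numbers $\mu_c\in[1-\delta,1+\delta]$ such that
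$$\Big\|\xi+\sum_c\mu_c\nabla\psi_c(\xi)\Big\|\le\delta.\tag{1}$$

Write $x=(t,y,\xi)\in\mathbb R\times\mathbb R^C\times\mathbb R^N$. Let $e_c$ be the unit vectors of $\mathbb R^C$, and put
$$g_c=e_c-\tfrac1C\mathbf 1,\qquad\Lambda=6C^2A/\delta,\qquad R=8\Lambda^2/A,\qquad l_1=-l_2=(R,0,0).$$
For $c\in[C]$ and $\psi\in\Psi_c$, define
$$\begin{aligned}q_\psi(x)&=\tfrac12(t-cA)^2+\tfrac12\|y-\Lambda g_c\|^2+\tfrac12\|\xi\|^2+C\psi(\xi),\\ f^\psi(x)&=\big(q_\psi(x-l_1),\,q_\psi(x-l_2)\big).\end{aligned}\tag{2}$$
Let $F$ consist of all these functions. Since $\Lambda\ge12CA$, every component has gradient norm at most $2R$ at $0$.

**Lemma 4.2.** *Every $x=(t,y,\xi)\in\mathcal L$ is regular, and $P_x=\prod_c\operatorname{argmin}_{\psi\in\Psi_c}\psi(\xi)$. If $x$ is also $\delta$-critical, then $\xi$ is $\delta$-stable.*

*Proof.* For $\psi\in\Psi_c$ and $\psi'\in\Psi_{c'}$, expanding (2) gives
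$$f^{\psi'}(x')\preceq f^\psi(x)\iff q_{\psi'}(x')+R\,|t'-t-(c'-c)A|\le q_\psi(x).\tag{3}$$
We also have the following bounds:

- $q_\psi\ge-C^2A^2\ge-\Lambda^2/144$ everywhere;
- $q_\psi(0)\le\Lambda^2/2+C^2A^2$;
- $q_\psi(x)\le2\Lambda^2$ when $\|x\|\le\Lambda/2$.

Let $x\in\mathcal L$. For each $c$ take some $\psi\in\Psi_c$, and then some $c'$ and $\psi'\in\Psi_{c'}$ with $f^{\psi'}(x)\preceq f^\psi(0)$. By (3), $|t-(c'-c)A|\le\Lambda^2/R=A/8$. Thus the integer $c'-c$ is the same for all $c$. The cases $c=1$ and $c=C$ show that it is zero. Consequently,
$$0\ge q_{\psi'}(x)-q_\psi(0)\ge\tfrac12\|x\|^2-\Lambda g_c^\top y-2CA\|x\|-2CA^2 .$$
Summing over $c$ and using $\sum_cg_c=0$, we obtain
$$\|x\|\le5CA<\Lambda/2.\tag{4}$$

On the ball of radius $\Lambda/2$, values from different families are incomparable by (3), because $RA=8\Lambda^2$. Values from one family differ by multiples of $(1,1)$. Hence there are exactly $C$ minimal elements, and every other element is strictly dominated. This proves regularity and the formula for $P_x$.

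Now let $x$ be $\delta$-critical. The $y$- and $\xi$-blocks of the gradient are the same for both components of $f^\psi$. So there are minimizing members $\psi_c$ and a probability vector $\lambda$ with
$$\big\|y-\Lambda(\lambda-\tfrac1C\mathbf 1)\big\|\le\delta,\qquad\Big\|\xi+\sum_cC\lambda_c\nabla\psi_c(\xi)\Big\|\le\delta .$$
The first inequality and (4) give $|C\lambda_c-1|\le6C^2A/\Lambda=\delta$. Take $\mu_c=C\lambda_c$. ∎

### 4.2. Binary Variables

Consider families of functions of $z\in\mathbb R^N$, which we call the *original* families. Give each variable $z_j$ a *unit* $\eta_j\ge1$. Suppose that every choice of one member from each family satisfies
$$\sum_c|\partial_j\psi_c(z)|\le\Gamma\eta_j\qquad\text{for all }z\text{ and }j.\tag{5}$$
Take an integer $H$ with $H^2\ge8(\Gamma+1)$. For each $j$ add the *grid family* of affine functions
$$z\mapsto H^2\eta_j\big(\tfrac12\sigma^2-\sigma z_j\big),\qquad\sigma\in\{0,H^{-2},2H^{-2},\dots,1\}.$$
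Regard all these families as a system in the variables $\xi_j=H\sqrt{\eta_j}\,z_j$, and put $\delta=1/(10H^2)$.

At a $\delta$-stable point, let $\sigma_j$ be the parameter of the chosen member of the $j$th grid family. The *force* on $z_j$ is $\varphi_j=\sum_c\partial_j\psi_c(z)$, summed over the chosen members of the original families.

**Lemma 4.3.** *At a $\delta$-stable point, $|z_j-\sigma_j|\le(\Gamma+1)/H^2\le1/8$. If $\varphi_j\ge\eta_j$, then $\sigma_j=0$. If $\varphi_j\le-\eta_j$, then $\sigma_j=1$. In both cases the $j$th grid family has only one $\delta$-active member.*

*Proof.* Put $D=H^2\eta_j$. Multiply the $j$th coordinate in (1) by $\sqrt D$ and replace each $\mu_c$ by $1$. This gives
$$|D(z_j-\sigma_j)+\varphi_j|\le\delta(\sqrt D+D+\Gamma\eta_j)\le0.3\,\eta_j ,$$
and the first claim follows.

Up to a common term, the members of the grid family are $\frac D2(z_j-\sigma)^2$. If $\varphi_j\ge\eta_j$, then $z_j\le\sigma_j-0.7H^{-2}$. Were $\sigma_j$ positive, the preceding grid point would give a value smaller by at least $0.2\,\eta_jH^{-2}>\delta$. Hence $\sigma_j=0$ and $z_j<0$. Every other member is then larger by at least $\eta_j/(2H^2)>\delta$. The other case is symmetric. ∎

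### 4.3. A Chain of Registers

Let $b,L\ge2$ be integers, and consider maps
$$\pi:\{0,1\}^d\to\{0,\dots,b^L-1\},\qquad S:\{0,1\}^d\to\{0,1\}^d .$$
Call $v$ a *solution* if $\pi(S(v))\le\pi(v)$. Put $\pi_k=\lfloor\pi/b^k\rfloor$. For $0\le k<L$ define the *score*
$$\gamma_k(v,v')=2+\max\{-1,\min\{b,\ \pi_k(v)-b\,\pi_{k+1}(v')\}\}\in[b+2].$$
Since $\pi_L=0$, the score $\gamma_{L-1}$ is a function of its first argument only, and we treat it as such.

Given *registers* $v^0,\dots,v^{L-1}\in\{0,1\}^d$, put $v^{-1}=S(v^0)$ and $v^L=v^{L-2}$. The *proposal* $\tilde v^k$ is whichever of $v^{k-1}$ and $v^{k+1}$ has the larger value of $\pi$, with ties going to $v^{k-1}$.

**Lemma 4.4.** *If $\gamma_k(\tilde v^k,v^{k+1})\le\gamma_k(v^k,v^{k+1})$ for $0\le k<L$, then $v^0$ is a solution.*

*Proof.* Let $\Delta_k=\pi_k(v^k)-b\,\pi_{k+1}(v^{k+1})$, and call $k$ *normal* if $0\le\Delta_k\le b-1$. The score is nondecreasing in $\pi(v)$, so at level $k$ neither neighbour scores higher than $v^k$. If $k$ is normal, this implies
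$$\pi_k(v^{k-1})\le\pi_k(v^k).\tag{6}$$

The index $L-1$ is normal. Suppose that $k+1$ is normal. By (6),
$$\Delta_k\le\pi_k(v^k)-b\,\pi_{k+1}(v^k)\le b-1 .$$
Also $\gamma_k(v^k,v^{k+1})\ge\gamma_k(v^{k+1},v^{k+1})\ge2$, so $\Delta_k\ge0$. Thus $k$ is normal. By induction $0$ is normal, and (6) for $k=0$ is the claim. ∎

## 5. Oracle Complexity Analysis

We use an elementary form of the hidden path argument. Let $T=2^\nu$ and $d=3\nu$, with $\nu\ge2$. Put $v_0=0$, and draw distinct nonzero points $v_1,\dots,v_T\in\{0,1\}^d$ uniformly at random. On this path set $\pi(v_j)=j+1$ and $S(v_j)=v_{\min\{j+1,T\}}$. Elsewhere set $\pi=0$ and $S=v_0$. The only solution is $v_T$.

**Lemma 5.1.** *An algorithm that makes fewer than $T$ queries to $(\pi,S)$ outputs $v_T$ with probability less than $1/2$.*

*Proof.* Fix the random choices of the algorithm, and count its output as a query. Call a path point *known* if it is $v_0$ or has been returned as a value of $S$. Until an unknown path point is queried, at most $v_0,\dots,v_{j-1}$ are known before the $j$th query. Success therefore requires a query of an unknown path point.

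Before the first such query, the unknown path points are uniformly distributed over at least $2^d-2T$ remaining points, conditionally on the answers. The success probability is thus at most $T^2/(T^3-2T)<1/2$. ∎

We can now prove the main theorem.

**Theorem 5.2** (Oracle lower bound). *Let $\kappa,\tau\in(0,1)$. There is a constant $c_*$ such that, for every sufficiently small $\varepsilon>0$, there are $n,p\le(\log(1/\varepsilon))^{c_*}$ with the following property. Suppose that a randomized algorithm makes at most $J$ oracle calls and, for every $F$ of this size satisfying Assumption 2.3, outputs an $\varepsilon$-critical point in $\mathcal L$ with probability at least $1/2$. Then*
$$J\ge\varepsilon^{-2+\tau}.$$
*This remains true if the algorithm only has to succeed when every point of $\mathcal L$ is regular.*

*Proof.* Fix an integer $\omega>8/\tau$. Take $(\pi,S)$ as above, with $\nu$ large. Put $b=d^\omega$, and let $L$ be the least integer with $b^L>T+1$. Then $2\le L\le d$. In this proof, $\operatorname{poly}(d)$ denotes a polynomial that depends only on $\kappa$ and $\tau$.

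*Step 1: The families.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. Extend any function $G$ of binary variables by
$$\widehat G(z)=\sum_vG(v)\prod_i\chi(z_i-v_i).$$
Near any point, at most one summand is nonzero. Also fix a smooth, compactly supported function $\zeta:\mathbb R^2\to[-2,2]$ such that
$$\zeta(s,t)=(1-2\beta)t\qquad\text{if }\beta\in\{0,1\},\ |s-\beta|\le\tfrac14,\ |t|\le\tfrac32 .$$
An absolute constant $c_0\ge1$ bounds the first and second partial derivatives of $\zeta$, and those of $\widehat G$ whenever $|G|\le1$. Put $Q=40c_0bd$.

Level $k\in\{0,\dots,L-1\}$ has a register $z^k\in\mathbb R^d$ and two *buffers* $z^{k,0},z^{k,1}\in\mathbb R^d$. All its variables have unit $Q^k$. It has one *score family*,
$$Q^{k+2}\Big(-5d\,\widehat\gamma_k(z^{k,\beta},z^{k+1})+\sum_{i=1}^d\zeta(z^{k,\beta}_i,z^k_i)\Big),\qquad\beta\in\{0,1\}.\tag{7}$$
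For each $i\in[d]$ it also has a *copy family*,
$$(1-2\beta)\,Q^k\big(z_i^{k,0}+z_i^{k,1}-1+3\widehat\rho_{k,i}\big),\qquad\beta\in\{0,1\}.\tag{8}$$
Here $\rho_{k,i}=2\tilde v_i^k-1$ is regarded as a function of the at most two registers that determine $\tilde v^k$.

The families of level $k$ involve only levels $k-1$, $k$ and $k+1$. Their first and second partial derivatives are bounded by $\operatorname{poly}(d)Q^k$. Hence (5) holds with $\Gamma=\operatorname{poly}(d)$.

Add the grid families. Then $N=3Ld$ and $C=L+4Ld$, and neither depends on $H$. In the variables $\xi$, all second partial derivatives are bounded by $\operatorname{poly}(d)/H^2$. We may therefore choose an admissible $H=\operatorname{poly}(d)$ such that
$$C\|\nabla^2_\xi\psi\|\le\kappa\qquad\text{for every member }\psi.\tag{9}$$

*Step 2: A stable point reveals the solution.* Consider a $\delta$-stable point. Distances in this step are taken in the maximum norm. We show by downward induction that each $z^k$ lies within $1/8$ of a binary vector $v^k$. Suppose this is known above level $k$.

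Let $\beta$ index the chosen member of (7), and let $\bar v^k_i$ index the chosen member of (8). Among the chosen members of the original families, the buffer $z^{k,1-\beta}$ occurs only in (8). The force on its $i$th coordinate is exactly $(1-2\bar v_i^k)Q^k$. By Lemma 4.3, this buffer lies within $1/8$ of $\bar v^k$.

The chosen member of (7) is $\delta$-active and $|\zeta|\le2$. Therefore
$$\widehat\gamma_k(z^{k,\beta},z^{k+1})\ge\gamma_k(\bar v^k,v^{k+1})-\frac{4d+\delta}{5d}>\gamma_k(\bar v^k,v^{k+1})-1\ge0 .$$
The left side is positive, so $z^{k,\beta}$ lies within $1/4$ of a binary vector, which we call $v^k$. The left side is at most $\gamma_k(v^k,v^{k+1})$. Since scores are integers,
$$\gamma_k(v^k,v^{k+1})\ge\gamma_k(\bar v^k,v^{k+1}).\tag{10}$$

By Lemma 4.3 all coordinates of $z$ lie in $[-\frac18,\frac98]$. Thus (7) contributes $(1-2v^k_i)Q^{k+2}$ to the force on $z_i^k$. The other contributions are bounded in absolute value as follows:

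- the score family of level $k-1$ gives at most $5dc_0(b+2)Q^{k+1}\le Q^{k+2}/4$;
- the copy families give at most $9dc_0Q^{k+1}\le Q^{k+2}/4$.

Lemma 4.3 now places $z^k$ within $1/8$ of $v^k$, which completes the induction.

It follows that $\widehat\rho_{k,i}=2\tilde v_i^k-1$ at our point. Since $|z_i^{k,0}+z_i^{k,1}-1|\le5/4$, the only $\delta$-active member of (8) has index $\tilde v_i^k$. Hence $\bar v^k=\tilde v^k$. By (10) and Lemma 4.4, rounding $z^0$ gives the solution $v_T$.

*Step 3: Scaling.* In the variables $\xi$, a member of level $k$, including a grid member, has gradient norm at most $\operatorname{poly}(d)Q^{k/2}$. Its absolute value at $0$ is at most $\operatorname{poly}(d)Q^k$. For $d\ge40c_0$ we have $Q\le b^{1+2/\omega}$, and $b^{L-1}\le T+1$ by the choice of $L$. So we can take
$$A=\operatorname{poly}(d)\,T^{1/2+1/\omega},\qquad\text{which gives}\qquad R\le\operatorname{poly}(d)\,T^{1/2+1/\omega}.$$

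Replace every function $f$ in (2) by $x\mapsto(2R)^{-2}f(2Rx)$. By (9), the resulting mapping satisfies Assumption 2.3. By Lemma 4.2, every point of its level set is regular. By the same lemma and Step 2, every $\delta/(2R)$-critical point of that set reveals $v_T$.

For large $\nu$ we have $\delta/(2R)\ge T^{-1/2-2/\omega}$. Given a small $\varepsilon$, choose the largest $\nu$ for which $T^{-1/2-2/\omega}\ge\varepsilon$. Then
$$d=O(\log(1/\varepsilon)),\qquad n,p\le\operatorname{poly}(d),\qquad 2T>\varepsilon^{-2+8/(\omega+4)} .$$

*Step 4: Counting calls.* None of the constants depends on the random path. Near a given point, all the functions are determined by the values of $(\pi,S)$ at the $3L$ rounded blocks of $z$ and at the successor of the rounded block $z^0$. One oracle call can therefore be answered with $3L+1\le4d$ queries.

Lemma 5.1 gives $4dJ\ge T$. Since $8/(\omega+4)<\tau$, we obtain $J\ge\varepsilon^{-2+\tau}$ for small $\varepsilon$. ∎

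**Remark 2.** The condition $x\in\mathcal L$ was used only to obtain (4). The bound therefore also applies to nonmonotone methods whose output lies in the corresponding ball about the initial point.

**Remark 3.** Theorem 5.2 is compatible with asymptotically superlinear convergence on each fixed problem. It shows that the total work cannot be bounded by a polynomial in $n$, $p$ and $\log(1/\varepsilon)$. We have not bounded the third derivatives of the hard instances uniformly in $\varepsilon$. In the next section they vanish.

## 6. The Robust Facility Location Problem

Given two sites $l_1,l_2\in\mathbb Q^n$ and displacements $u_1,\dots,u_p\in\mathbb Q^n$, let
$$f^i(x)=\tfrac12\big(\|x-l_1-u_i\|^2,\ \|x-l_2-u_i\|^2\big).\tag{11}$$
The problem (LOC) is the following: given these data and a rational $\varepsilon\ge0$, all in binary, find $x\in\mathcal L$ and $a\in P_x$ with $\theta_a(x)\le\varepsilon$.

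The functions (11) have no free additive constants. The next lemma supplies them.

**Lemma 6.1.** *From a system of rational affine functions and a rational $\delta\in(0,1]$, one can construct in polynomial time an instance of (LOC) with $\varepsilon>0$ and the following properties. Every point of $\mathcal L$ is regular. Every $\varepsilon$-critical $x\in\mathcal L$ has, as a fixed block of coordinates, a $\delta$-stable point $\xi$. If each family has only one $\delta$-active member at $\xi$, then $|P_x|=1$.*

*Proof.* Let the given system have $C-1$ families. Put
$$B_\psi=C\psi(0)-\tfrac12C^2\|\nabla\psi\|^2,\qquad B=1+\max_\psi|B_\psi|,\qquad Z=10B/\delta .$$
Associate with $\psi$ the point $o=(-C\nabla\psi,\ Z+B_\psi/Z)\in\mathbb R^{N+1}$. Add a family with the single point $o=(0,-(C-1)Z)$. Each point defines the affine function
$$\psi'(\xi')=\big(\tfrac12\|o\|^2-o^\top\xi'\big)/C,\qquad\xi'=(\xi,\xi_0).$$
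Apply (2) to this new system with tolerance $\varepsilon=Z^{-2}$ and a rational $A$. The result has the form (11), with displacements $(cA,\Lambda g_c,o)$.

By Lemma 4.2, all points of $\mathcal L$ are regular, and an $\varepsilon$-critical one gives an $\varepsilon$-stable $\xi'$. The last coordinate of (1) yields
$$|\xi_0|\le\varepsilon+B/Z+3\varepsilon Z\le5B/Z .$$
Moreover,
$$C\psi'(\xi')=C\psi(\xi)+\big(\tfrac12Z^2-\xi_0Z\big)+\Big(\frac{B_\psi^2}{2Z^2}-\frac{\xi_0B_\psi}Z\Big).$$
The first bracket does not depend on $\psi$. The second has absolute value at most $6B^2/Z^2\le0.06\,\delta$. Thus $\psi$ is $\delta$-active whenever $\psi'$ is $\varepsilon$-active.

Finally, $\nabla_\xi\psi'=\nabla\psi$, and the added function does not depend on $\xi$. Hence $\xi$ is $\delta$-stable. The last claim follows from the formula for $P_x$ in Lemma 4.2. ∎

**Theorem 6.2** (PLS-completeness). *The problem (LOC) is PLS-complete. It remains PLS-hard for instances with $\varepsilon>0$ in which every point of $\mathcal L$ is regular and every $\varepsilon$-critical point of $\mathcal L$ has a singleton partition set.*

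*Proof.* *Step 1: Membership.* For a map $\iota:[p]\to[p]$, let
$$V_\iota(x)=\max_{i,s}\big(f^{\iota(i),s}(x)-f^{i,s}(0)\big).$$
This is $\frac12\|x\|^2$ plus a maximum of affine functions. Its unique minimizer $x_\iota$ is rational and can be computed in polynomial time by convex quadratic programming [12]. We perform local search over the maps with $\min V_\iota\le0$. These include the identity, and each has $x_\iota\in\mathcal L$.

Take the first $a\in P_{x_\iota}$. Let $\iota'(i)$ be the first entry of $a$ with $f^{\iota'(i)}(x_\iota)\preceq f^{\iota(i)}(x_\iota)$. Then $V_{\iota'}(x_\iota)\le V_\iota(x_\iota)$. Either $\min V_{\iota'}<\min V_\iota$, and $\iota'$ is a better neighbour, or $x_\iota$ minimizes $V_{\iota'}$, and then $\theta_a(x_\iota)=0$. Thus (LOC) belongs to PLS.

*Step 2: Variables and rules.* Take an instance of Local Max-Cut with $d$ vertices and nonnegative integer weights. Let $\pi$ be the cut weight, and let $S$ move the first improving vertex, if there is one. Use Subsection 4.3 with $b=2$ and the least admissible $L$. Represent the *cost* $4-\gamma_k\in\{0,1,2,3\}$ in unary by three bits.

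Iterated addition, subtraction and comparison of binary integers have uniform circuits of fan-in two and logarithmic depth [23]. All the formulas below can therefore be constructed in polynomial time. Each has at least one gate. Each gate has at most two inputs and feeds at most one gate of its formula.

Level $k$ has variables for the bits of a register $v^k$, for the bits of two buffers, and for a *switch* $s_k$. It also has a variable for each gate of the following formulas.

- The *proposal formulas* compute the bits of $\tilde v^k$ from the registers.
- For each buffer, the *evaluation formulas* compute its three cost bits from that buffer and, if $k<L-1$, from $v^{k+1}$.
- The *check formula* reads $s_k$ and the inputs and gates of the evaluation formulas. Its output $r_k$ is $1$ exactly when all evaluation gates of level $k$ are consistent with their inputs and buffer $1-s_k$ has fewer cost bits equal to $1$ than buffer $s_k$.

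A *rule* is an equation that prescribes one variable as a function of at most two others. It has an *order*, and it may have a *guard*. The rules of level $k$ are listed below, for $\beta\in\{0,1\}$ and $i\in[d]$.

| Equation | Guard | Order |
|---|---|---|
| each check gate is correct | none | $3k+4$ |
| each evaluation gate is correct | none | $3k+5$ |
| bit $i$ of buffer $\beta$ equals proposal output $i$ | $s_k=1-\beta$ | $3k+6$ |
| each proposal gate is correct | none | $3k+7$ |
| bit $i$ of $v^k$ equals bit $i$ of buffer $\beta$ | $s_k=\beta$ | $3k+11$ |
| each cost bit of buffer $\beta$ equals $0$ | $s_k=\beta$ | $3k+12$ |
| each evaluation gate of buffer $\beta$ is correct | $s_k=\beta$ | $3k+13$ |

Let $M$ be the total number of rules, and let $Q$ be the least power of $4$ with $Q\ge5M^2$. A rule of order $o$ has weight $W=2hQ^o$. If the rule says that a gate is correct, $h\le M$ is the number of gates on the path from that gate to the output of its formula, both included. Otherwise $h=1$. Variables of level $k$ have unit $Q^{3k}$.

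*Step 3: Affine families.* The *scope* of a rule consists of the variables in its equation, together with $s_k$ and $r_k$ if it is guarded. A binary assignment $\alpha$ of the scope *violates* the rule if the equation fails and the guard is true or absent.

We associate with $\alpha$ a partial assignment $\alpha^*$, which is one of two *targets*. The *equation target* keeps the inputs of the equation as in $\alpha$ and gives the prescribed variable its correct value. The *guard target* gives $s_k$ the value that makes the guard false. The choice is made as follows.

- An unguarded rule uses the equation target.
- A guarded rule with $\alpha(r_k)=0$ uses the equation target exactly when its guard is true.
- A guarded rule with $\alpha(r_k)=1$ uses the equation target exactly when its equation holds.

In all cases, $\alpha^*$ disagrees with $\alpha$ in one place if $\alpha$ violates the rule, and nowhere otherwise. No assignment that extends $\alpha^*$ violates the rule.

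For a partial assignment $\alpha$, define the affine function
$$D(z,\alpha)=\sum_{\alpha_j=0}z_j+\sum_{\alpha_j=1}(1-z_j).$$
A rule of level $k$ and weight $W$ gives the family of at most $32$ functions
$$\psi_\alpha(z)=W\,D(z,\alpha^*)+2Q^{3k+3}D(z,\alpha).\tag{12}$$
By the two properties of targets, at any binary point $\sigma$ the member indexed by the restriction of $\sigma$ is smaller than every other member by at least $2Q^{3k+3}$.

Add the singleton family $\{\sum_j\eta_jz_j\}$. Only registers occur in rules of other levels. The register $v^k$ occurs there only at levels $k\pm1$, in rules of order at most $3k+10$. Hence (5) holds with $\Gamma=Q^{14}$.

Take $H=Q^{14}$, add the grid families, and apply Lemma 6.1. The numbers $\sqrt{\eta_j}$ are integers and $H$ is polynomial in the input size, so the construction takes polynomial time.

*Step 4: Stable points are binary.* Consider a $\delta$-stable point. Every coefficient of $z_j$ in (12) is a multiple of $2\eta_j$. The force on $z_j$ is therefore an odd multiple of $\eta_j$. By Lemma 4.3, $\sigma$ is binary, $\|z-\sigma\|_\infty\le2Q^{-14}$, and each grid family has one $\delta$-active member.

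A member (12) of level $k$ has a gradient of $\ell_1$-norm at most $Q^{3k+14}$. Its values at $z$ and $\sigma$ thus differ by at most $2Q^{3k}$. So the member indexed by the restriction of $\sigma$ is the only $\delta$-active member of its family. By Lemma 6.1, this proves the assertion about partition sets. From now on, the variables are identified with their values in $\sigma$.

Say that a term $WD(z,\alpha^*)$ *pulls* each variable assigned by $\alpha^*$ towards its assigned value, with weight $W$ and with the order of its rule. Regard the second term of (12) as pulls of order $3k+3$. Regard the singleton family as a pull of order $3k$ on each variable of level $k$.

The pulls of order below $o$ on one variable have total weight at most $(2M^2+2M+1)Q^{o-1}<Q^o$. Lemma 4.3 therefore gives:

> (∗) Each variable has the value favoured by the highest order in which the pulls on it do not cancel.

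*Step 5: Stable points solve Local Max-Cut.* A check gate is pulled towards its correct value by its own rule. The next gate of its formula pulls it in the same order with a smaller weight, and all other pulls have lower order. By (∗), all check gates are correct.

Suppose that $r_k=1$. Then all evaluation equations of level $k$ hold, so the rules of order $3k+13$ do not pull $s_k$. In order $3k+12$, each cost bit of buffer $\beta$ that equals $1$ pulls $s_k$ towards $1-\beta$, and there are no other pulls on $s_k$. Buffer $s_k$ has more such bits, so (∗) gives $s_k=1-s_k$. This is impossible. Hence $r_k=0$ for every $k$.

Consequently, rules with a false guard use the guard target, and all other rules use the equation target. Each variable in the next table has a rule of its own that pulls it towards its correct value. For a gate, the next gate of its formula may pull in the same order, but with a smaller weight. The last column bounds the orders of all remaining pulls.

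| Variable of level $k$ | Own rule | Remaining pulls |
|---|---|---|
| evaluation gate of buffer $s_k$ | $3k+13$ | $3k+12$ |
| bit of $v^k$ | $3k+11$ | $3k+10$ |
| proposal gate | $3k+7$ | $3k+6$ |
| bit of buffer $1-s_k$ | $3k+6$ | $3k+5$ |
| evaluation gate of buffer $1-s_k$ | $3k+5$ | $3k+4$ |

By (∗), all these variables have their correct values. Thus buffer $s_k$ equals $v^k$, the other buffer equals $\tilde v^k$, and both costs are computed correctly. The equality $r_k=0$ now says that
$$\gamma_k(\tilde v^k,v^{k+1})\le\gamma_k(v^k,v^{k+1}).$$
By Lemma 4.4, $v^0$ is a locally maximal cut. It is recovered from any solution of (LOC) by rounding. ∎

Since local weakly minimal solutions are $0$-critical, finding one in $\mathcal L$ is PLS-hard on these instances as well. The last result explains why (LOC) is formulated with critical points: stationarity is already hard to recognize.

**Proposition 6.3.** *For the functions (11), deciding whether $0$ is stationary is coNP-hard.*

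*Proof.* Take a Boolean formula in conjunctive normal form with $C$ nonempty clauses and $N$ variables. Write $x=(t,\xi)\in\mathbb R^{1+N}$, and put $l_1=-l_2=(R,0)$ with $R=2(C^2+1)$. For each literal on variable $j$ in clause $c$, include the displacement $(c,\pm e_j)$, with the sign of the literal.

Relation (3) holds with $A=1$ and $q(x)=\frac12\|x-u\|^2$. As in Lemma 4.2, for $x\in\mathcal L$ each value at $0$ is dominated by a value from the same clause. Hence $x\in\mathcal L$ exactly when each clause $c$ has a literal with
$$\tfrac12\|x\|^2-ct+R|t|\le\pm\xi_j .$$
For $x\ne0$ the left side is positive, so the signs of $\xi$ give a satisfying assignment. If the formula is unsatisfiable, then $\mathcal L=\{0\}$ and $0$ is stationary.

Conversely, let $\xi\in\{\pm1\}^N$ satisfy the formula. Then $F(0,s\xi)\prec^lF(0)$ for small $s>0$, so $0$ is not stationary. ∎

## 7. Conclusion

We have studied the cost of finding a critical point of (SOP) that is no worse than the initial point, when all the functions are strongly convex. The following results were obtained.

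(i) The oracle complexity lies between $\varepsilon^{-2+\tau}$ and $O(\varepsilon^{-2})$, for every $\tau>0$ and every condition number above $1$, already at polylogarithmic size (Proposition 3.1 and Theorem 5.2).

(ii) For the location problem with two sites, the task is PLS-complete, and recognizing stationarity is coNP-hard (Theorem 6.2 and Proposition 6.3).

(iii) The quasi-Newton method of [9] can take $\Omega(\varepsilon^{-2})$ steps on three planar quadratics with exact Hessians (Proposition 3.2).

In each case every selected vector problem is easy. The cost comes from the changes of selection, which better Hessian approximations cannot remove.

Some questions remain. We do not know whether the loss $\tau$ can be reduced to a logarithmic factor at polylogarithmic size. The constructions for Theorems 5.2 and 6.2 use functions whose values coincide along hypersurfaces. It would be useful to know whether the theorems survive when $P_x$ is a singleton everywhere, or when the data are randomly perturbed.

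## References

1. S. Aaronson, Lower bounds for local search by quantum arguments, *SIAM J. Comput.* 35 (2006).
2. D. Aldous, Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.* 11 (1983).
3. A. Avizienis, Signed-digit number representations for fast parallel arithmetic, *IRE Trans. Electron. Comput.* EC-10 (1961).
4. G. Bouza, E. Quintana, C. Tammer, A steepest descent method for set optimization problems with set-valued mappings of finite cardinality, *J. Optim. Theory Appl.* 190 (2021); arXiv:2107.12122.
5. S. Bubeck, D. Mikulincer, How to trap a gradient flow, *COLT* (2020).
6. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).
7. J. Fliege, A. I. F. Vaz, L. N. Vicente, Complexity of gradient descent for multiobjective optimization, *Optim. Methods Softw.* 34 (2019).
8. D. Ghosh, Anshika, Q. H. Ansari, X. Zhao, Newton method for set optimization problems with set-valued mapping of finitely many vector-valued functions, arXiv:2409.19636.
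9. D. Ghosh, Anshika, J.-C. Yao, X. Zhao, Quasi-Newton method for set optimization problems with set-valued mapping given by finitely many vector-valued functions, arXiv:2501.04711.
10. Q. Jin, R. Jiang, A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search, *NeurIPS* (2024).
11. D. S. Johnson, C. H. Papadimitriou, M. Yannakakis, How easy is local search?, *J. Comput. Syst. Sci.* 37 (1988).
12. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* 20 (1980).
13. M. W. Krentel, On finding and verifying locally optimal solutions, *SIAM J. Comput.* 19 (1990).
14. D. Kuroiwa, T. Tanaka, T. X. D. Ha, On cone convexity of set-valued maps, *Nonlinear Anal.* 30 (1997).
15. L. F. Prudente, D. R. Souza, Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems, arXiv:2307.08429.
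16. R. Raushan, D. Ghosh, Anshika, V. Vetrivel, Proximal gradient methods for unconstrained set optimization problems with set-valued maps of finite cardinality, arXiv:2607.25252.
17. R. Raushan, D. Ghosh, Z.-Y. Peng, Hager–Zhang conjugate gradient method for set optimization with set-valued objective map of finite cardinality, arXiv:2607.13383.
18. P. R. Sampaio, Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550.
19. A. A. Schäffer, M. Yannakakis, Simple local search problems that are hard to solve, *SIAM J. Comput.* 20 (1991).
20. A. Hollender, M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157.
21. A. Vattani, $k$-means requires exponentially many iterations even in the plane, *Discrete Comput. Geom.* 45 (2011).
22. S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.* 3 (1993).
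23. H. Vollmer, *Introduction to Circuit Complexity*, Springer, 1999.
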